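\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dP}{d_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A simple randomized homotopy method\\ for eigenpairs of random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
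Let $n,d\geq 2$. A complex tensor of order $d+1$ defines a homogeneous polynomial map $f:\C^n\to\C^n$ of degree $d$ with $N$ coefficients. Breiding showed that, for $f$ uniform on the Bombieri--Weyl sphere, a randomized algorithm finds an approximate eigenpair of $f$ with $\cO(n^3+dn^{5/2}N^2)$ arithmetic operations on average, where square roots and Gaussian draws count as operations. We give a short proof, which yields the bound $\cO(n(n+d)N^2)$ and also covers standard Gaussian $f$. Our homotopy follows the eigenvector alone, and its start system is obtained by completing a square.
\end{abstract}

\section{Introduction}

Qi \cite{Qi} and Lim \cite{Lim} carried the notion of an eigenpair over from matrices to tensors. Contracting a tensor $T\in(\C^n)^{\otimes(d+1)}$ with a vector $x$ in its last $d$ modes gives a system $f(x)=T(x,\dots,x)$ of $n$ forms of degree $d$, and $v\neq0$ is an \emph{eigenvector} if $f(v)\in\C v$. For generic $f$ there are $1+d+\dots+d^{n-1}$ eigenvectors up to scaling \cite{CS}. Homotopy methods can list them all \cite{CHZ}, but their number is exponential in $n$. Breiding \cite{Breiding} proved that finding just one is much cheaper.

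\begin{thm}[Informal version of Theorem \ref{main}]
A randomized algorithm approximates one eigenpair of a complex Gaussian tensor of order at least three in average polynomial time.
\end{thm}

Breiding's argument, the only earlier proof that we know, extends the work of Armentano \cite{Armentano} and of Armentano, Beltr\'an, B\"urgisser, Cucker and Shub \cite{ABBCS} on matrices. The purpose of this article is to reach the same conclusion by a much shorter route.

We keep the definitions of \cite{Breiding}. Let $\cH$ be the space of systems of $n$ complex forms of degree $d$ in $X=(X_1,\dots,X_n)$, with the Bombieri--Weyl norm, and let $N=\dim_\C\cH=n\binom{n+d-1}{d}$. For $f\in\cH$ put
\[
\cF_f(X,\ell):=f(X)-\ell^{d-1}X.
\]
An \emph{h-eigenpair} of $f$ is a zero $\zeta=(v,\eta)\in\PP(\C^{n+1})$ of $\cF_f$ with $v\ne0$. A point $z_0$ is an \emph{approximate eigenpair} of $f$ if, for some h-eigenpair $\zeta$, the projective Newton iterates $z_{i+1}=z_i-(\D\cF_f(z_i)|_{z_i^\perp})^{-1}\cF_f(z_i)$ satisfy
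\[
\dP(z_i,\zeta)\leq 2^{1-2^i}\,\dP(z_0,\zeta)\qquad\text{for all } i\geq0.
\]
Here $\dP$ is the angle between complex lines. We compute with exact real numbers. Arithmetic operations, comparisons, square roots and Gaussian draws have unit cost.

\begin{thm}\label{main}
There is a randomized algorithm with the following property. Let $n,d\geq2$, and let the input $f$ be uniform on the unit sphere of $\cH$ or standard Gaussian in $\cH$. Then the algorithm almost surely returns an approximate eigenpair of $f$, and its expected number of operations is $\cO(n(n+d)N^2)$. Probability and expectation refer to the input and the random draws together.
\end{thm}

\begin{rem}
Since $n+d\leq nd$, this contains the bound $\cO(n^3+dn^{5/2}N^2)$ of \cite[Theorem 1.2]{Breiding}. The proof there also assumes $n,d\geq 2$, and it takes $f$ uniform on the sphere.
\end{rem}

The general scheme is the usual one. We use an adaptive homotopy in the style of Shub and Smale \cite{SS}, bound its number of steps by the integral of a squared condition number \cite{Shub,BC}, and start it at a random system, following Beltr\'an and Pardo \cite{BP}. From \cite{ABBCS,Breiding} we take the idea that the start distribution only needs to be dominated by a multiple of the ideal one. Other debts are recorded where they occur. Apart from textbook analysis and probability, we use two classical results without proof: the projective $\gamma$-theorem and the Baur--Strassen theorem. Both are stated in Section \ref{sec:prelim}.

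\subsection{Why it pays to follow the eigenvector alone}

The homotopy of \cite{Breiding} moves the pair $(v,\eta)$. This pair changes when $f$ is scaled, and it must be kept away from the spurious zero $[0:1]$ of $\cF_f$. As a result the analysis needs two condition numbers, trigonometric estimates, and a higher derivative estimate whose quality enters the number of steps. The start system comes from a rejection loop built on the Beltr\'an--Pardo sampler.

We make two changes. First, we move only the point $v\in\PP(\C^n)$. There is then no spurious zero and no dependence on the scale of $f$. One condition number suffices, and its inverse square is Lipschitz along the path. We compute $\eta$ once, at the end. There the required accuracy enters the cost through its logarithm, so crude estimates are enough.

Second, we draw the start system directly. The obstacle is that the Jacobian at an eigenvector is a Gaussian matrix shifted by the eigenvalue. We choose the Jacobian first and the eigenvalue afterwards. Completing a square, in \eqref{square}, shows that this loses a factor of at most $1+(n-1)/d$.

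The proof needs neither the eigendiscriminant nor the count of eigenvectors. Almost sure termination follows from the finiteness of the expected cost.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation. Sections \ref{sec:geometry} and \ref{sec:condition} introduce local equations for eigenvectors and the condition number. Section \ref{sec:method} presents the algorithm in three parts, states a proposition for each, and deduces Theorem \ref{main}. Sections \ref{sec:aux} and \ref{sec:complexity} prove these propositions.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $n,d\geq2$ and
\[
m:=n-1,\qquad p:=d+1,\qquad \beta:=1+m/d,\qquad \PP:=\PP(\C^n).
\]
Points of $\PP$ are represented by unit vectors unless we say otherwise. Given $x$, the phase of $y$ can be chosen so that $\langle x,y\rangle\geq0$, and then $\|x-y\|\leq\dP(x,y)$. We write $P_x$ for the orthogonal projection onto $x^\perp$. The chart $x^\perp\to\PP$, $u\mapsto[x+u]$, is $1$-Lipschitz, and $\|u\|=\tan\dP(x,x+u)$. For linear and multilinear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

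The Bombieri--Weyl product makes the systems $\binom{d}{\alpha}^{1/2}X^\alpha e_i$ an orthonormal basis of $\cH$. Equivalently, $\|f\|=\|T\|_F$, where $f(x)=T(x,\dots,x)$ and $T$ is symmetric in its $d$ arguments. Hence $\|f(x)\|\leq\|f\|\|x\|^d$ and $\|\D f(x)\|\leq d\|f\|\|x\|^{d-1}$. The unitary group acts isometrically on $\cH$ by $U.f:=U\circ f\circ U^{-1}$. A function of systems and points is \emph{invariant} if it is unchanged when the same unitary $U$ acts on all its arguments.

A \emph{standard Gaussian} vector in a hermitian space of dimension $k$ has density $\pi^{-k}e^{-\|z\|^2}$. Its direction is uniform and independent of its norm. Its squared norm has the law $\mathrm{Gamma}(k)$, with density $t^{k-1}e^{-t}/(k-1)!$ and mean $k$.

The following is \cite[Theorem 16.38]{BC} for the parameter $r=50\sin(1/50)$.

\begin{thm}[Projective $\gamma$-theorem]\label{gamma}
Let $F$ be a system of $n$ forms in $n+1$ variables, and let $\zeta$ be a zero such that $\D F(\zeta)|_{\zeta^\perp}$ is invertible. Put
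\[
\gamma:=\|\zeta\|\,\max_{j\geq2}\Big\|\big(\D F(\zeta)|_{\zeta^\perp}\big)^{-1}\frac{\D^jF(\zeta)}{j!}\Big\|^{1/(j-1)}.
\]
If $\dP(z_0,\zeta)\max\{1,\gamma\}\leq1/50$, then the projective Newton iterates of $z_0$ are defined and satisfy $\dP(z_i,\zeta)\leq2^{1-2^i}\dP(z_0,\zeta)$ for all $i\geq 0$.
\end{thm}

The Baur--Strassen theorem \cite{BS} turns a straight-line program of length $L$ for a polynomial into one of length $\cO(L)$ for the polynomial and its gradient. Each component of $f$ can be evaluated with $\cO(N/n)$ operations, so $f(x)$ and $\D f(x)$ cost $\cO(N)$; compare \cite[Proposition 16.32]{BC}. Since $N\geq n^3/2$, inverting or orthonormalizing an $n\times n$ matrix also costs $\cO(N)$.

\section{Geometry of the eigenvector problem}\label{sec:geometry}

Let $Z(f)\subset\PP$ be the set of eigenvectors of $f$. For a unit vector $x$ define the polynomial map
\[
\Phi_{f,x}:x^\perp\to x^\perp,\qquad \Phi_{f,x}(u):=f(x+u)-\langle f(x+u),x\rangle\,(x+u).
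\]
It is linear in $f$, and it vanishes at $u$ exactly when $[x+u]\in Z(f)$. Put $\lambda(f,x):=\langle f(x),x\rangle$. Then $\Phi_{f,x}(0)=P_xf(x)$, and the derivative of $\Phi_{f,x}$ at $0$ is
\[
B(f,x):=P_x\D f(x)|_{x^\perp}-\lambda(f,x)I.
\]
For unit vectors $x,y$, multilinearity gives
\begin{equation}\label{basic}
\|B(f,x)\|\leq p\|f\|,\qquad|\lambda(f,x)|\leq\|f\|,\qquad|\lambda(f,x)-\lambda(f,y)|\leq p\|f\|\,\|x-y\|.
\end{equation}

An eigenvector $v$ is \emph{regular} if $B(f,v)$ is invertible. By the implicit function theorem, a regular eigenvector is locally unique and depends smoothly on the system. So, given a segment $(f_t)_{0\leq t\leq1}$ in $\cH$, a regular eigenvector $v_0$ of $f_0$ extends uniquely to a smooth path of regular eigenvectors $v_t$ of $f_t$ on a maximal interval $J\ni0$, which is open in $[0,1]$. We call $(v_t)_{t\in J}$ the \emph{continuation} of $v_0$. By local uniqueness, the continuations of distinct eigenvectors never meet.

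Finally, let $V:=\{h\in\cH\mid e_1\in Z(h)\}$. This is the orthogonal complement of $\{X_1^dc\mid c\in e_1^\perp\}$. We write the orthonormal coordinates of $h\in V$ as $(\lambda,A,b)$. Here $\lambda$ belongs to the basis vector $X_1^de_1$, the entries of $A\in\C^{m\times m}$ belong to $\sqrt d\,X_1^{d-1}X_je_i$ for $2\leq i,j\leq n$, and $b$ collects the rest. Then
\begin{equation}\label{coords}
\lambda(h,e_1)=\lambda,\qquad B(h,e_1)=\sqrt d\,A-\lambda I.
\end{equation}

\section{One condition number}\label{sec:condition}

The sensitivity of an eigenvector is governed by $B^{-1}$, as it is for matrices \cite{Armentano,ABBCS}. We use the Frobenius norm, which can be computed exactly. As in \cite{Lairez}, it is convenient to work with the reciprocal of the condition number.

\begin{dfn}
Put $\sigma(f,x):=1/\|B(f,x)^{-1}\|_F$, and $\sigma(f,x):=0$ if $B(f,x)$ is singular.
\end{dfn}

Both $\sigma$ and $|\lambda|$ are independent of the phase of $x$, invariant, and positively homogeneous of degree one in $f$.

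\begin{lemma}\label{lipschitz}
For $f,g\in\cH$ and $x,y\in\PP$ we have $\sigma(f,x)\leq p\|f\|$ and
\[
|\sigma(f,x)-\sigma(g,y)|\leq p\|f-g\|+p^2\|f\|\,\dP(x,y).
\]
\end{lemma}

\begin{proof}
For invertible matrices, the identity $B_1^{-1}-B_2^{-1}=B_1^{-1}(B_2-B_1)B_2^{-1}$ gives
\[
\big|\,\|B_1^{-1}\|_F^{-1}-\|B_2^{-1}\|_F^{-1}\big|\leq\|B_1-B_2\|.
\]
This extends to singular matrices by continuity. With \eqref{basic} it settles the case $x=y$, and taking $g=0$ gives the first claim.

Now let $\theta=\dP(x,y)$ and $\langle x,y\rangle\geq0$. A plane rotation $U$ satisfies $Uy=x$ and $\|U-I\|\leq\theta$. Applying it to the $p$ modes of $T$ one at a time shows that $\|U.f-f\|\leq p\theta\|f\|$. Since $\sigma(f,y)=\sigma(U.f,x)$, the case already settled gives $|\sigma(f,x)-\sigma(f,y)|\leq p^2\theta\|f\|$. The triangle inequality concludes the proof.
\end{proof}

\section{The homotopy method}\label{sec:method}

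\subsection{The algorithm Track}

When $\sigma(f,x)>0$, one Newton step for $\Phi_{f,x}$ from $u=0$ leads to the point
\[
\cN_f(x):=\big[\,x-B(f,x)^{-1}P_xf(x)\,\big]\in\PP.
\]
It depends neither on the phase of $x$ nor on the scale of $f$. Both $\cN_f(x)$ and $\sigma(f,x)$ can be computed with $\cO(N)$ operations.

\begin{alg}[Track]
The input is $f\in\cH$ and $g\in V$ with $\sigma(g,e_1)>0$. Write
\[
f_t:=(1-t)g+tf,\qquad r:=\|f\|+\|g\|,\qquad q_t:=f_t/r.
\]
\begin{enumerate}
\item Set $t\leftarrow0$ and $x\leftarrow e_1$.
\item While $t<1$, set $t\leftarrow\min\{1,\;t+\sigma(q_t,x)^2/(100p^2)\}$ and then $x\leftarrow\cN_{q_t}(x)$.
\item Return $x$.
\end{enumerate}
\end{alg}

Let $K\leq\infty$ be the number of iterations, and let $(v_t)_{t\in J}$ be the continuation of $e_1$ along $(f_t)$. The following proposition is proved in Section \ref{sec:track}.

\begin{prop}[Analysis of Track]\label{track}
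We have
\[
K\leq1+120\,p^2\int_J r^2\,\sigma(f_t,v_t)^{-2}\,\dd t.
\]
If $K<\infty$, then $J=[0,1]$ and the output $x$ satisfies $\dP(\cN_f^k(x),v_1)\leq2^{-k}$ for all $k\geq0$.
\end{prop}

\subsection{The algorithm Draw}

The start system is produced as follows, with $\cO(N)$ operations.

\begin{alg}[Draw]
There is no input. All draws are independent and standard Gaussian.
\begin{enumerate}
\item Draw $G\in\C^{m\times m}$ and $z_0,\dots,z_m\in\C$. Compute $G=QR$ by Gram--Schmidt.
\item Replace each diagonal entry $R_{jj}$ by $(R_{jj}^2+|z_j|^2)^{1/2}$, and then put $C:=QR$.
\item Put $\lambda:=\dfrac{z_0}{\sqrt\beta}-\dfrac{\tr C}{\beta\sqrt d}$ and $A:=C+\dfrac{\lambda}{\sqrt d}\,I$.
\item Draw $b$, and return the system $g\in V$ with coordinates $(\lambda,A,b)$.
\end{enumerate}
\end{alg}

By \eqref{coords} we have $B(g,e_1)=\sqrt d\,C$, which is almost surely invertible. The next proposition is proved in Section \ref{sec:average}.

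\begin{prop}[Average analysis of Track]\label{average}
Let $f\in\cH$ be standard Gaussian, and let $g$ be an independent output of Draw. Then $\E K\leq1+4320\,m(m+d)N$. In particular $v_1$ exists almost surely. Moreover,
\[
\E\big[\sigma(f,v_1)^{-1}+|\lambda(f,v_1)|^{-1}\big]\leq3n^2.
\]
\end{prop}

\subsection{The algorithm Finish}

It remains to pass from an eigenvector to an h-eigenpair. We refine $x$ until the eigenvalue has small relative error, much as in \cite[Theorem 1.1]{ABBCS}, and then approximate its $(d-1)$-th root by square roots. All relevant quantities are controlled by
\[
M(x):=\max\big\{p,\;\|f\|,\;\sigma(f,x)^{-1},\;|\lambda(f,x)|^{-1}\big\}\in[3,\infty].
\]

\begin{alg}[Finish]
The input is $f\in\cH$ and a unit vector $x$.
\begin{enumerate}
\item Set $k\leftarrow0$. While $2^k<(2M(x))^{20}$, set $x\leftarrow\cN_f(x)$ and $k\leftarrow k+1$.
\item Put $a:=2^{-k}\lfloor2^k/(d-1)\rfloor$ and $\xi:=\lambda(f,x)^a$ (principal value). Return $(x,\xi)$.
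\end{enumerate}
\end{alg}

Step 2 costs $\cO(k)$ operations. Indeed, $\xi$ is a product of iterated principal square roots of $\lambda(f,x)$, selected by the binary digits of $a$, and a complex square root reduces to real ones. The last proposition is proved in Section \ref{sec:finish}.

\begin{prop}[Analysis of Finish]\label{finish}
Let $v\in Z(f)$ with $M(v)<\infty$, and suppose that $\dP(\cN_f^k(x),v)\leq2^{-k}$ for all $k\geq0$. Then Finish returns an approximate eigenpair of $f$ after $\cO(N\log M(v))$ operations.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
On input $f$, let $\nu$ be the norm of a fresh standard Gaussian vector in $\cH$, and put $\hat f:=\nu f/\|f\|$. In both input models $\hat f$ is standard Gaussian. Obtain $g$ from Draw, obtain $x$ from Track on $(\hat f,g)$, and run Finish on $(f,x)$.

By Proposition \ref{average}, Track halts almost surely, at expected cost $\cO(n(n+d)N^2)$. The systems $f$ and $\hat f$ have the same eigenvectors and the same Newton map. So by Proposition \ref{track}, we may apply Proposition \ref{finish} with $v=v_1$ as soon as $M(v_1)<\infty$. With $Y:=\sigma(\hat f,v_1)^{-1}+|\lambda(\hat f,v_1)|^{-1}$, homogeneity gives
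\[
M(v_1)\leq\big(p+\|f\|+Y\big)\big(1+\nu/\|f\|\big).
\]
We have $\E Y\leq3n^2$, $\E\|f\|\leq\sqrt N$, $\E\nu\leq\sqrt N$ and $\E\|f\|^{-1}\leq1$, and $\nu$ is independent of $f$. Jensen's inequality, applied to each factor, yields $\E\log M(v_1)=\cO(\log N)$. Hence Finish almost surely returns an approximate eigenpair of $f$, at expected cost $\cO(N\log N)$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\subsection{A Newton step halves the error}

\begin{lemma}\label{newton}
Let $\|f\|\leq1$, and let $v$ be a regular eigenvector of $f$. If $\theta:=\dP(x,v)\leq\sigma(f,v)/(10p^2)$, then $\cN_f(x)$ is defined and $\dP(\cN_f(x),v)\leq\theta/2$.
\end{lemma}

\begin{proof}
Lemma \ref{lipschitz} gives $\sigma(f,x)\geq0.9\,\sigma(f,v)$ and $\theta\leq1/(10p)$. Write $v=[x+u]$ with $u\perp x$, so that $\|u\|=\tan\theta\leq1.01\,\theta\leq1/(4p)$. Abbreviate $\Phi=\Phi_{f,x}$ and $B=B(f,x)$. For $w\in x^\perp$ with $\|w\|\leq1/p$,
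\[
\|\Phi(w)\|=\|P_xf(x+w)-\langle f(x+w),x\rangle w\|\leq(1+1/p)^{d+1}<3.
\]
By Cauchy's estimate, the homogeneous part of degree $j$ of $\Phi$ has norm at most $3(p\|u\|)^j$ at $u$. Since $\Phi(u)=0$, we get $\|\Phi(0)+Bu\|\leq\sum_{j\geq2}3(p\|u\|)^j\leq4p^2\|u\|^2$. Therefore
\[
\dP(\cN_f(x),v)\leq\|B^{-1}\Phi(0)+u\|\leq\frac{4p^2(1.01\,\theta)^2}{0.9\,\sigma(f,v)}\leq\frac\theta2.\qedhere
\]
\end{proof}

\subsection{Integration over eigenvectors}

The following Kac--Rice formula is a version of \cite[Lemma 3.10]{BB}. One chart suffices to prove it.

\begin{lemma}\label{rice}
Let $f\in\cH$ and $h\in V$ be standard Gaussian. For every invariant Borel function $\phi:\cH\times\PP\to[0,\infty]$,
\[
\E\sum_{v\in Z(f)}\phi(f,v)=\frac1{m!}\,\E\big[\phi(h,e_1)\,|\det B(h,e_1)|^2\big].
\]
\end{lemma}

\begin{proof}
First let $\phi$ be bounded and continuous. Consider the unitarily invariant measure $\omega(S):=\E\sum_{v\in Z(f)\cap S}\phi(f,v)$ on $\PP$. Write $f=h+X_1^dc$, where $c\in e_1^\perp$ is standard Gaussian and independent of $h$, and put $\Phi_h:=\Phi_{h,e_1}$. Then $\Phi_{f,e_1}=\Phi_h+c$, so $[e_1+u]\in Z(f)$ if and only if $c=-\Phi_h(u)$. For fixed $h$ we substitute this in the integral over $c$, using the area formula. This shows that in the chart $u\mapsto[e_1+u]$ the measure $\omega$ has density
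\[
\pi^{-m}\,\E\Big[\phi\big(h-X_1^d\Phi_h(u),[e_1+u]\big)\,|\det\D\Phi_h(u)|^2\,e^{-\|\Phi_h(u)\|^2}\Big],
\]
which is continuous in $u$ by dominated convergence. Thus $\omega$ is finite near $e_1$. By invariance and compactness it is finite, and it equals $\omega(\PP)$ times the uniform distribution. The latter has density $m!\,\pi^{-m}(1+\|u\|^2)^{-n}$ in the chart. Comparing the densities at $u=0$ gives the formula.

The two sides of the formula are thus integrals against finite Borel measures on the metric space of unitary orbits in $\cH\times\PP$. These measures agree on bounded continuous functions, so they are equal.
\end{proof}

\subsection{Two expectations}

The two determinant computations in the next proof come from \cite[Proposition 2.6]{BB} and \cite[Section 7]{ABBCS}.

\begin{lemma}\label{moments}
For standard Gaussian $f\in\cH$,
\[
\E\sum_{v\in Z(f)}|\lambda(f,v)|^{-1}\leq4d^m\qquad\text{and}\qquad\E\sum_{v\in Z(f)}\sigma(f,v)^{-2}\leq2md^{m-1}.
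\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{rice}. By \eqref{coords}, $B=\sqrt dA-\lambda I$ with $A$ and $\lambda$ independent and standard Gaussian. Expand $\det B$ in the principal minors of $A$. Distinct square-free monomials in the entries of $A$ are orthonormal, so these minors are orthogonal, and one of size $k$ has second moment $k!$. Hence
\[
\E\big[\,|\det B|^2\bigm|\lambda\,\big]=\sum_{j=0}^m\binom mj|\lambda|^{2j}d^{m-j}(m-j)!=m!\sum_{j=0}^md^{m-j}\frac{|\lambda|^{2j}}{j!}.
\]
We have $\sum_jd^{m-j}\leq2d^m$ and $\E|\lambda|^{2j-1}=\Gamma(j+\frac12)\leq2\,j!$, which gives the first bound. Likewise, $\E|\lambda|^{2j}=j!$ gives $\E|\det B|^2\leq2\,m!\,d^m$.

Let $c_{ij}$ be the cofactors of $B$. Given $\lambda$ and all rows of $A$ but the $i$-th, the variable $\det B=\sum_jB_{ij}c_{ij}$ has variance $d\sum_j|c_{ij}|^2$. So $d\sum_j\E|c_{ij}|^2\leq\E|\det B|^2$. Summing over $i$ and using Cramer's rule, we obtain
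\[
\E\big[\|B^{-1}\|_F^2\,|\det B|^2\big]=\sum_{i,j}\E|c_{ij}|^2\leq\frac md\cdot2\,m!\,d^m,
\]
which gives the second bound.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection{Complexity of Track}\label{sec:track}

\begin{proof}[Proof of Proposition \ref{track}]
We have $\|q_t\|\leq1$ and $\|\dot q_t\|\leq1$. For $t\in J$ put $\sigma_t:=\sigma(q_t,v_t)=\sigma(f_t,v_t)/r$, so that $0<\sigma_t\leq p$. Differentiating the eigenvector equation in the chart centred at $v_t$ gives $B(q_t,v_t)\dot v_t=-P_{v_t}\dot q_t(v_t)$. So the path has speed at most $1/\sigma_t$. By Lemma \ref{lipschitz}, $\sigma_t$ is locally Lipschitz in $t$, with $|\dot\sigma_t|\leq p+p^2/\sigma_t\leq2p^2/\sigma_t$ almost everywhere. Hence
\begin{equation}\label{sigma2}
|\sigma_s^2-\sigma_t^2|\leq4p^2|s-t|\qquad\text{for all }s,t\in J.
\end{equation}

We show by induction that the values $(t,x)$ produced by the algorithm satisfy
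\begin{equation}\label{invariant}
t\in J\qquad\text{and}\qquad\dP(x,v_t)\leq\sigma_t/(20p^2).
\end{equation}
This holds at the start. Assume it for $(t,x)$. Lemma \ref{lipschitz} gives $|\sigma(q_t,x)-\sigma_t|\leq\sigma_t/20$, so the next time is $t'=\min\{1,t+\Delta\}$ with
\[
0.009\,\sigma_t^2/p^2\leq\Delta\leq0.012\,\sigma_t^2/p^2.
\]
By \eqref{sigma2}, $0.95\,\sigma_t^2\leq\sigma_s^2\leq1.05\,\sigma_t^2$ for all $s\in J\cap[t,t']$. Suppose that $J=[0,t_*)$ with $t_*\leq t'$. Then $v_s$ has bounded speed as $s\to t_*$, so it converges to an eigenvector of $q_{t_*}$, which is regular by the lower bound on $\sigma_s$. This contradicts the maximality of $J$. Thus $t'\in J$, and
\[
\dP(x,v_{t'})\leq\frac{\sigma_t}{20p^2}+\frac{\Delta}{0.97\,\sigma_t}\leq\frac{0.063\,\sigma_t}{p^2}\leq\frac{\sigma_{t'}}{10p^2}.
\]
By Lemma \ref{newton}, the Newton step restores \eqref{invariant} at time $t'$.

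Every iteration with $t'<1$ satisfies $\int_t^{t'}\sigma_s^{-2}\,\dd s\geq0.009/(1.05\,p^2)\geq1/(120p^2)$. This gives the bound on $K$. If the algorithm halts, then \eqref{invariant} holds with $t=1$, and repeated use of Lemma \ref{newton} gives the last assertion.
\end{proof}

\subsection{Analysis of Draw}

\begin{lemma}\label{domination}
Let $g$ be the output of Draw, and let $g'\in\cH$ be standard Gaussian. For every invariant Borel function $\phi:\cH\times\PP\to[0,\infty]$,
\[
\E\,\phi(g,e_1)\leq\frac{\beta}{d^m}\,\E\sum_{w\in Z(g')}\phi(g',w).
\]
\end{lemma}

\begin{proof}
In the factorization $G=QR$, the matrix $Q$ and the entries of $R$ are independent, and $R_{jj}^2\sim\mathrm{Gamma}(m-j+1)$. This is Bartlett's decomposition. Adding $|z_j|^2$ turns the law $\mathrm{Gamma}(k)$ into $\mathrm{Gamma}(k+1)$, which multiplies its density at $t$ by $t/k$. So step 2 multiplies the joint density by $\prod_jR_{jj}^2/m!$, and $C$ has density
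\[
\frac{|\det C|^2}{m!}\;\pi^{-m^2}e^{-\|C\|_F^2}.
\]
(This law is known as an induced Ginibre ensemble \cite{FBKSZ}.)

The linear map $(z_0,C)\mapsto(\lambda,A)$ of step 3 consists of a scaling of $z_0$ and two shears, so its real Jacobian determinant is $1/\beta$. Completing the square shows that it does not increase norms:
\begin{equation}\label{square}
\|A\|_F^2+|\lambda|^2=\|C\|_F^2+\frac{2}{\sqrt d}\operatorname{Re}(\bar\lambda\tr C)+\beta|\lambda|^2=\|C\|_F^2+|z_0|^2-\frac{|\tr C|^2}{\beta d}.
\end{equation}
Hence the density of $g$ with respect to the standard Gaussian law on $V$ is at most
\[
\beta\,\frac{|\det C|^2}{m!}=\frac{\beta}{d^m}\cdot\frac{|\det B(g,e_1)|^2}{m!}.
\]
Now apply Lemma \ref{rice}.
\end{proof}

\subsection{Average analysis of Track}\label{sec:average}

\begin{proof}[Proof of Proposition \ref{average}]
Fix $t\in[0,1]$. Let $g'\in\cH$ be standard Gaussian and independent of $f$, and put $f'_t:=(1-t)g'+tf$. For every invariant Borel function $\psi\geq0$ on $\cH\times\cH\times\PP$ we claim that
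\begin{equation}\label{transfer}
\E\big[\mathbf 1_{t\in J}\,\psi(f,g,v_t)\big]\leq\frac{\beta}{d^m}\,\E\sum_{v\in Z(f_t')}\psi(f,g',v).
\end{equation}
Indeed, put $\phi(g,w):=\E_f\,\psi(f,g,w_t)$, where $w_t$ is the continuation of $w$ along the segment from $g$ to $f$, and the integrand is $0$ if $w_t$ is not defined. This function is invariant because the law of $f$ is. Lemma \ref{domination} now gives \eqref{transfer}, since $w\mapsto w_t$ is injective.

Let $W:=\sum_{v\in Z(f'_t)}\sigma(f'_t,v)^{-2}$. The system $f'_t$ is a standard Gaussian multiplied by $(t^2+(1-t)^2)^{1/2}\geq2^{-1/2}$, so $\E W\leq4md^{m-1}$ by Lemma \ref{moments}. Put $\rho^2:=\|f\|^2+\|g'\|^2$. The product $\rho^2W$ depends only on the direction of the Gaussian vector $(f,g')$, so it is independent of $\rho$. By Jensen's inequality,
\[
\E W=\E[\rho^{-2}]\;\E[\rho^2W]\geq\E[\rho^2W]/(2N).
\]
Since $(\|f\|+\|g'\|)^2\leq2\rho^2$, inequality \eqref{transfer} yields
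\[
\E\big[\mathbf 1_{t\in J}\,r^2\sigma(f_t,v_t)^{-2}\big]\leq\frac\beta{d^m}\cdot4N\cdot4md^{m-1}=\frac{16\,m(m+d)N}{d^2}.
\]
We integrate over $t$ and use Proposition \ref{track} together with $p\leq3d/2$. This gives the bound on $\E K$.

Finally, use $\sigma^{-1}\leq1+\sigma^{-2}$, inequality \eqref{transfer} at $t=1$, and Lemma \ref{moments}. They bound the remaining expectation by $1+\beta(2m/d+4)\leq1+n(n+3)\leq3n^2$.
\end{proof}

\subsection{Analysis of Finish}\label{sec:finish}

\begin{proof}[Proof of Proposition \ref{finish}]
Put $M:=M(v)\geq3$. After $k$ iterations we have $\dP(x,v)\leq\varepsilon:=2^{-k}$. By Lemma \ref{lipschitz} and \eqref{basic},
\[
|M(x)^{-1}-M^{-1}|\leq p^2\|f\|\,\varepsilon\leq\min\{M(x),M\}^3\,\varepsilon.
\]
So if $2^k\geq(4M)^{20}$, then $M(x)\leq2M$ and the loop stops. This proves the cost bound. Conversely, when the loop stops, the same inequality gives $M\leq2M(x)$, and hence $\varepsilon\leq M^{-20}$. From now on $x$ and $k$ have their final values.

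\emph{The output is close to an h-eigenpair.} Choose the phase of $v$ so that $\|x-v\|\leq\varepsilon$, and let $\lambda:=\lambda(f,v)$. Then $M^{-1}\leq|\lambda|\leq M$. By \eqref{basic}, $|\lambda(f,x)/\lambda-1|\leq M^3\varepsilon$, so $\lambda(f,x)=\lambda e^w$ with $|w|\leq2M^3\varepsilon$. The principal logarithm $L$ of $\lambda(f,x)$ satisfies $|L|\leq\pi+\log(2M)\leq M^2$. Put $\eta:=e^{(L-w)/(d-1)}$. Then $\eta^{d-1}=\lambda$, so $\zeta:=(v,\eta)$ is an h-eigenpair. Since $\xi=e^{aL}$ and
\[
\Big|aL-\frac{L-w}{d-1}\Big|\leq\varepsilon|L|+|w|\leq M^4\varepsilon,
\]
we get $|\xi-\eta|\leq2M^4\varepsilon|\eta|$. Thus $\|(x,\xi)-\zeta\|\leq2M^{-16}\|\zeta\|$, and so $\dP((x,\xi),\zeta)\leq\pi M^{-16}$.

\emph{A crude bound on $\gamma$.} We have $M^{-1}\leq|\eta|^i\leq M$ for $0\leq i\leq d-1$, and $\|\zeta\|\leq M^2$. For a unit vector $y\in\C^n$ we solve
\[
\D\cF_f(\zeta)(u,\tau)=\D f(v)u-\lambda u-(d-1)\eta^{d-2}\tau v=y
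\]
with $u\perp v$. The component in $v^\perp$ reads $B(f,v)u=P_vy$. It determines $u$, and $\|u\|\leq M$. The component along $v$ then determines $\tau$, and $|\tau|\leq M(1+d\|f\|M)\leq M+M^4$. Hence $\|(u,\tau)\|\leq M^5$. By Euler's identity $\D\cF_f(\zeta)\zeta=0$, so the projection of $(u,\tau)$ to $\zeta^\perp$ is again a solution. Therefore $\D\cF_f(\zeta)|_{\zeta^\perp}$ is invertible, and its inverse has norm at most $M^5$.

Next, $\cF_f$ is the restriction to the diagonal of the multilinear map
\[
\big((y_1,\ell_1),\dots,(y_d,\ell_d)\big)\mapsto T(y_1,\dots,y_d)-\ell_1\cdots\ell_{d-1}\,y_d.
\]
So $\D^j\cF_f(\zeta)$ is a sum of at most $d^j$ terms, each of norm at most $2M$. This gives $\|\D^j\cF_f(\zeta)\|/j!\leq M^{j+1}$ for $j\geq2$. Altogether,
\[
\gamma\leq M^2\max_{j\geq2}M^{(j+6)/(j-1)}=M^{10}.
\]
We conclude that $\dP((x,\xi),\zeta)\max\{1,\gamma\}\leq\pi\,3^{-6}<1/50$. By Theorem \ref{gamma}, $(x,\xi)$ is an approximate eigenpair of $f$.
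\end{proof}

\end{document}
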